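# Perfect Routing, Imperfect Fusion: Pool-Size and Budget Limits of Top-$k$ Competence Routing with Linear Specialists

Claude

*Autonomous unpublished manuscript*

## Abstract

TS-Router (Lan et al., 2026) detects anomalies by predicting which $k$ of its $K$ specialists are individually best and averaging their standardized scores. Its analysis bounds the distance to an error-free selector, but leaves open how well that selector detects. We determine this limit in a Gaussian model with linear specialists. The anomaly direction is uniform on the sphere $\mathbb S^n$, with $n\ge2$ fixed, and the utility is population AUC or average precision. For $k\le K/4$, the smallest fused regret of any pool, averaged over the budgets $k,\dots,2k$, is $\Theta(K^{-2/n}k^{-1+1/n})$. The lower bound holds for arbitrary pools and rests on an energy identity for spherical caps. At a single budget, every pool has regret $\Omega(K^{-2/n}k^{-2})$. In contrast, selecting a set for its fused performance attains $(Ck/K)^{2k/n}$ with a suitable pool, which is optimal up to the value of $C$. In this model, competence routing at $k=3$ therefore needs order $K^3$ specialists to match what set selection achieves with $K$. Finally, when $n\equiv3\pmod4$, the average over budgets cannot be removed from the sharp rate.

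## 1 Introduction

No anomaly detector suits every time series, so many systems keep a pool of detectors and decide for each target which ones to run. Two resources constrain such a system: the pool size $K$ and the number $k$ of detectors used per target.

TS-Router (Lan et al., 2026) predicts the individual performance, or *competence*, of each specialist and averages the standardized scores of the best $k$. Its Theorem 1 bounds the mean competence lost to training error and distribution shift. Its Corollary 1 shows that, given a gap at the selection boundary, the fused utility approaches that of the competence-optimal set. Both results take this set as their reference. How detection quality depends on $K$ and $k$ is examined only experimentally, in Appendices B.2.4 and B.2.5 of that paper.

Better competence estimates bring the router closer to this reference. Once it is reached, one can still improve the pool, perhaps by designing specialists whose errors cancel whenever they are selected together. This raises a question: **with error-free competence routing and the best possible pool, how close can the fused detector come to the optimal one?**

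We study the question in a Gaussian model where every error term of Lan et al. vanishes. It then becomes geometric. One must place $K$ points on a sphere so that the centroid of the $k$ points nearest to a random query points toward that query. For fixed sphere dimension $n\ge2$, our contributions are as follows.

- We prove that the optimal fused regret, averaged over budgets $k,\dots,2k$ with $k\le K/4$, has order $K^{-2/n}k^{-1+1/n}$. The best mean individual regret has order $(k/K)^{2/n}$, so fusion gains a factor of order $k^{1+1/n}$ and no pool does better.
- We separate competence routing from set selection at every fixed budget $k\ge2$. With each given its best pool, their regrets have orders $K^{-2/n}$ and $K^{-2k/n}$.
- For $n\equiv3\pmod4$, we construct pools that beat the sharp rate at exceptional budgets. Some averaging over budgets is therefore necessary in the first result.

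## 2 Related Work

**Selection and Fusion.** Cover (1974) showed that the two best measurements need not form the best pair. Aggarwal and Sathe (2015) analyze outlier ensembles through bias and variance, and Lan et al. (2026) note that mean competence and fused utility are different objectives. An unfavorable example concerns one pool, however. It does not say whether a designer who chooses the pool can close the gap.

**Top-$k$ Approximation on the Sphere.** For $k=1$, our problem is vector quantization, with the classical rate $K^{-2/n}$ (Zador, 1982). Dasgupta and Tosh (2020) average over the $k$ best-aligned of $K$ independent random directions. For Lipschitz targets and $k\gtrsim\log K$, they obtain squared error $O((k/K)^{2/n})$. Their lower bound concerns random pools with $k=1$. The Top-$k$ centroid also gives the gradient of the squared distance to a measure (Chazal et al., 2011), a fact we use. For symmetric pools and $k=K/2$, the possible sums span a zonotope, which Mérigot (2013) studied for random points. The optimal Hausdorff error for approximating a ball by zonotopes is known (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). We know of no earlier sharp bound on the centroid error for budgets between these two ends.

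**Irregularities of Distribution.** Beck (1984) proved that the counts of any $K$ points in spherical caps have mean squared discrepancy $\Omega(K^{1-1/n})$. Bilyk et al. (2023) obtain the same bound for certain fixed radii. Parnovski and Sobolev (2001) showed that lattice counts can be unusually regular at special radii, and our exceptional budgets use their mechanism. These results prescribe the radius of the cap. Top-$k$ selection prescribes its count, so the radius adapts to the pool, and the pool need not be evenly spread. Our proof must control the centroid of such an adaptive cap.

## 3 Problem Formulation

**Tasks and Specialists.** Fix $n\ge2$, and let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^n\subset\mathbb R^{n+1}$. A task is an anomaly direction $u\sim\sigma$. Its labels and feature vectors follow
$$
y_t\sim\operatorname{Bernoulli}(\pi_0),\qquad x_t\mid y_t\sim\mathcal N(\lambda y_tu,\ I-\nu uu^\top),
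$$
where $0<\pi_0<1$, $\lambda>0$ and $\nu=\pi_0(1-\pi_0)\lambda^2<1$. Thus the unlabeled features are whitened: $\operatorname{Cov}(x_t)=I$. A pool is any $A=(a_1,\dots,a_K)\in\mathbb S^K$, and specialist $j$ outputs $\langle a_j,x_t\rangle$. All statistics and utilities are population quantities.

**Competence.** A unit filter $a$ with alignment $\alpha=\langle a,u\rangle$ separates the two classes by $\Delta=\lambda\alpha/\sqrt{1-\nu\alpha^2}$ standard deviations. With $\Phi$ the normal distribution function, its AUC and average precision are
$$
\Phi(\Delta/\sqrt2)\qquad\text{and}\qquad\int_0^1\frac{\pi_0h\,dh}{\pi_0h+(1-\pi_0)\Phi(\Phi^{-1}(h)-\Delta)}.
$$
Write $\psi(\alpha)$ for either utility. The $\Delta$-derivative of the integrand is positive and $O(1+|\Phi^{-1}(h)|)$. In both cases, therefore, $\psi'$ is continuous and positive on $[-1,1]$, which is the only property we use. The filter $a=u$ orders observations by likelihood ratio and attains the optimal utility $\psi(1)$.

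**Competence Routing.** The mean-pooled representation $\mathbb E x_t=\pi_0\lambda u$ determines every competence. We let the simulated and real task distributions coincide, and let the router output the exact soft target. The representation gap, routing loss, softmax distortion and competence shift of Lan et al. are then all zero. The router selects the set $S_k(u)$ of the $k$ specialists nearest to $u$, with ties broken by index.

**Fused Regret.** Every score has unit variance. Standardized mean fusion of a set $S$ is thus equivalent to the filter $\sum_{j\in S}a_j$. Let $\theta(S,u)$ be its angle to $u$, with $\theta=\pi/2$ for a zero sum. The regrets of competence routing and of optimal set selection are
$$
R_k(A)=\psi(1)-\mathbb E_u\,\psi(\cos\theta(S_k(u),u)),\qquad
R_k^{\rm set}(A)=\psi(1)-\mathbb E_u\max_{|S|=k}\psi(\cos\theta(S,u)).
$$
Unless stated otherwise, the constants $c,C>0$ and those implicit in $\lesssim,\gtrsim,\asymp$ depend only on $n$ and $\psi$. In particular, $\psi(1)-\psi(\cos\theta)\asymp1-\cos\theta$.

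## 4 Method

We describe one pool for each selection rule and then state the bounds.

### 4.1 A Stratified Pool for Competence Routing

The sphere can be partitioned into $K$ cells of measure $1/K$ and diameter $O(K^{-1/n})$ (Leopardi, 2009). The *stratified pool* draws one uniform point from each cell, independently. This is the jittered sampling of discrepancy theory (Beck and Chen, 1987).

### 4.2 A Residual Pool for Set Selection

The second pool adapts multistage quantization (Juang and Gray, 1982) to unit vectors with equal weights. Choose $O(1)$ centers $b\in\mathbb S$ so that every $u$ is a positive multiple of some $b+w$ with $w\perp b$ and $|w|\le1/10$. Choose signs $\varsigma_1,\dots,\varsigma_k$ whose sum is $1$ or $2$, and fix $0<\delta\le1/2$. For each center $b$ and each stage $i\le k$, the *residual pool* contains
$$
y+\varsigma_i\sqrt{1-|y|^2}\,b,
$$
where $y$ ranges over a $\delta^i/8$-net of the ball of radius $\delta^{i-1}/4$ in $b^\perp$. The pool has $O(k\delta^{-n})$ members. Each stage corrects the error left by the earlier ones.

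### 4.3 Theoretical Analysis

Let $r_m(u)$ be the $m$-th smallest of the distances $|u-a_j|$. The component of the selected sum orthogonal to $u$ is
$$
G_m(u)=\sum_{j\in S_m(u)}\bigl(a_j-\langle a_j,u\rangle u\bigr).
$$
The selected sum has length at most $m$, so
$$
1-\cos\theta(S_m(u),u)\ge\frac{|G_m(u)|^2}{2m^2}.\tag{1}
$$
For $g\ge0$, let $Mg(u_0)$ be the supremum of the averages of $g$ over caps centered at $u_0$.

**Lemma 1 (Local Imbalance of Top-$k$ Sets).** There is an integer $k_0=k_0(n)$ with the following property. Let $k$ be a multiple of $16$ with $k_0\le k\le K/4$, and put $g=k^{-1}\sum_{m=k}^{2k}|G_m|^2$. Then, for every pool and every $u_0\in\mathbb S$,
$$
Mg(u_0)\gtrsim k^{1-1/n}\,r_{3k/2}(u_0)^2.
$$

The proof first shows that a small imbalance forces the pool to be locally regular. A monotone energy then carries the irregularity of single points up to caps holding about $k$ points. A final step converts an average over radii into an average over budgets.

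**Theorem 1 (Optimal Regret over a Range of Budgets).** For all $1\le k\le K/4$,
$$
\inf_{A\in\mathbb S^K}\ \frac1{k+1}\sum_{m=k}^{2k}R_m(A)\ \asymp\ K^{-2/n}k^{-1+1/n}.
$$
The stratified pool satisfies $\mathbb E_AR_m(A)\lesssim K^{-2/n}m^{-1+1/n}$ at every budget $m\le K/2$.

**Theorem 2 (Separation at a Single Budget).** For all $1\le k\le K$,
$$
\inf_{A\in\mathbb S^K}R_k(A)\gtrsim K^{-2/n}k^{-2},\qquad
\Bigl(\frac{ck}K\Bigr)^{2k/n}\le\inf_{A\in\mathbb S^K}R_k^{\rm set}(A)\le\Bigl(\frac{Ck}K\Bigr)^{2k/n}.
$$

For fixed $k$ and growing $K$, the two theorems give optimal regrets of orders $K^{-2/n}$ and $K^{-2k/n}$. Fusing the individually best specialists leaves the exponent of single-specialist selection unchanged, whereas choosing them jointly multiplies it by $k$. When $k/K$ is a sufficiently small constant, the first regret is polynomially small in $K$ and the second is exponentially small.

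**Proposition 1 (Exceptional Budgets).** If $n\equiv3\pmod4$, then
$$
\liminf_{k\to\infty}\ \limsup_{K\to\infty}\ K^{2/n}k^{1-1/n}\inf_{A\in\mathbb S^K}R_k(A)=0.
$$

All proofs are in Appendix A.

## 5 Conclusion

In a Gaussian model with linear specialists, we determined how far Top-$k$ competence routing with mean fusion can be improved by pool design once competence is known exactly. The rate is sharp when averaged over a doubling range of budgets. With the same pool size, budget and fusion rule, set selection does much better. The limitation therefore comes from ranking specialists one at a time, which suggests training routers on fused outcomes. The exact dependence on $k$ at a single budget remains open.

## A Theoretical Supplement

### A.1 Preliminaries

Distances are Euclidean, while $\nabla$ and $\operatorname{div}$ act on the sphere in the variable $u$. Write $B(u,r)=\{a\in\mathbb S:|a-u|<r\}$ and $v(r)=\sigma(B(u,r))\asymp\min(r,1)^n$. On $(0,2)$, the derivative $v'(r)$ is proportional to $r^{n-1}(1-r^2/4)^{(n-2)/2}$. Hence $v(r)/r^n$ is nonincreasing. Let $\mu=\sum_j\delta_{a_j}$.

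Each $r_m$ is 1-Lipschitz, and almost everywhere
$$
\nabla\sum_{i\le m}r_i^2=-2G_m.\tag{2}
$$
Markov's inequality gives $\sigma\{r_m<r\}\le Kv(r)/m$. Therefore
$$
r_m\gtrsim(m/K)^{1/n}\quad\text{on a set of measure at least }1/2.\tag{3}
$$

We use two standard inequalities. The Hardy–Littlewood inequality states that $\tau\,\sigma\{Mg\ge\tau\}\lesssim\int g\,d\sigma$ for $g\ge0$ and $\tau>0$. Morrey's inequality with exponent $n+1$ implies, for every 1-Lipschitz $f$ and every $\ell>0$,
$$
\operatorname{osc}_{B(u_0,\ell)}f\lesssim\ell\,\bigl(M(|\nabla f|^2)(u_0)\bigr)^{1/(n+1)}.\tag{4}
$$
To obtain (4), apply it on the cap if $\ell\le1$ and on the whole sphere otherwise, and use $|\nabla f|^{n+1}\le|\nabla f|^2$.

For $0<s<1$, put $t=1-s$ and $q=1-t^2$, so that $s\le q\le2s$ and $\partial_sq=2t$. With $\alpha=\langle a,u\rangle$ and $z=a-\alpha u$, define the following functions of $(u,s)$:
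$$
N=\int_{\alpha>t}d\mu(a),\qquad G=\int_{\alpha>t}z\,d\mu(a),\qquad U=\int_{\alpha>t}\bigl(1-\alpha^2-n\alpha(\alpha-t)\bigr)d\mu(a).
$$
The domain of integration is $B(u,\sqrt{2s})$, and $G(u,s)=G_{N(u,s)}(u)$.

### A.2 Proof of Lemma 1

We prove three auxiliary lemmas and then combine them.

**Lemma A1 (A Common Range of Radii).** There is $\gamma=\gamma(n)\in(0,1/2)$ such that the following holds for all sufficiently large multiples $k$ of $16$ with $k\le K/4$. Let $g$ be as in Lemma 1, and suppose that $r=r_{3k/2}(u_0)>0$ and $Mg(u_0)\le kr^2$. Then there is an interval
$$
I=[s_0,(1+\gamma)s_0]\subset[r^2/4,r^2]\cap(0,1-\gamma]
$$
such that $k\le N(u,s)\le2k$ and $r_{9k/8}(u)\le2r$ for all $s\in I$ and all $u\in B:=B(u_0,r\log^2k)$.

*Nearly constant radii.* Below, $o(\cdot)$ refers to $k\to\infty$, uniformly in the pool and in $u_0$. Put $\ell=k/16$ and $m_i=k+2i\ell$ for $0\le i\le8$. For $i\le7$, let
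$$
w_i=\ell^{-2}\sum_{m=m_i}^{m_i+\ell-1}\ \sum_{j=m+1}^{m+\ell}r_j^2,\qquad\text{so that}\qquad r_{m_i}^2\le w_i\le r_{m_{i+1}}^2.
$$
By (2), $|\nabla w_i|\lesssim\sqrt g/k$. The function $\sqrt{w_i+r^2}$ is 1-Lipschitz, and its squared gradient is $O(g/(kr)^2)$. By (4), its oscillation on $B$ is $O(rk^{-1/(n+1)}\log^2k)=o(r)$. Since $\sqrt{x^2-1}$ is uniformly continuous on $[1,\infty)$, the oscillation of $\sqrt{w_i}$ is also $o(r)$. Thus
$$
r_{m_i}(u)\le r_{m_{i+1}}(u')+o(r)\qquad(u,u'\in B).\tag{5}
$$
Write $\rho_i=r_{m_i}(u_0)$, so that $\rho_4=r$. In particular, $r_{9k/8}\le\rho_2+o(r)\le2r$ on $B$.

*Separated ranks have separated radii.* We claim that $\rho_7-\rho_1\ge\delta r$ for a small $\delta=\delta(n)>0$. Suppose not, and put $r_\pm=(1\pm2\delta)r$. For large $k$, (5) gives $\mu(B(u,r_-))\le m_2$ and $\mu(B(u,r_+))\ge m_6$ throughout $B$. Let $\varrho=r/\delta$ and $P=\mu(B(u_0,\varrho))$. By Fubini's theorem,
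$$
m_6\,v(\varrho-r_+)\le P\,v(r_+),\qquad P\,v(r_-)\le m_2\,v(\varrho+r_-).
$$
Consequently,
$$
\frac75=\frac{m_6}{m_2}\le\Bigl(\frac{r_+}{r_-}\cdot\frac{\varrho+r_-}{\varrho-r_+}\Bigr)^n=1+O(\delta),
$$
which is false for small $\delta$.

*Choice of the interval.* If $r>1$, then $B=\mathbb S$, and (5) gives $r_{m_5}\ge r-o(1)$ everywhere. Averaging cap counts yields $v(r-o(1))\le m_5/K\le13/32$. Since $v(\sqrt2)=1/2$, we have $r\le\sqrt2-c$ in all cases.

Take a small constant $\delta'\le\delta/2$. The interval $[\rho_1,\rho_7]$ contains $[r-\delta'r,r]$ or $[r,r+\delta'r]$. By (5), every $x$ in the middle third of the contained interval satisfies $r_k(u)<x<r_{2k}(u)$ on $B$. For small $\delta'$ and $\gamma$, the image of this middle third under $x\mapsto x^2/2$ contains a suitable $I$. $\square$

The next lemma is the main estimate. Its differential system is a variant of the Euler–Poisson–Darboux equation for spherical means (John, 1955). The energy is modeled on Sonin's monotone functions for ordinary differential equations (Szegő, 1975, Chapter 7).

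**Lemma A2 (Energy Estimate).** Let $\gamma$ be as above. There is $\varepsilon=\varepsilon(n)>0$ with the following property. Given $u_0$ and $I=[s_0,(1+\gamma)s_0]\subset(0,1-\gamma]$, define
$$
\omega(u)=e^{-\varepsilon|u-u_0|/\sqrt{s_0}},\quad \|f\|^2=\int|f|^2\omega\,d\sigma,\quad \chi(s)=\frac{\operatorname{dist}(s,\partial I)}{|I|},\quad Q=\int_I\chi^2\|G\|^2ds.
$$
If a finite pool satisfies $N(\cdot,s_0)\le2k$ everywhere and $N(u_0,s_0)\ge k\ge1$, then
$$
\int_I\chi^4\|U\|^2ds\lesssim s_0Q,\qquad Q\gtrsim s_0^{2+n/2}k^{1-1/n}.\tag{6}
$$

*Differential identities.* Introduce
$$
F=\int(\alpha-t)_+d\mu,\qquad F_2=\int(\alpha-t)_+^2d\mu,\qquad X=\int(\alpha-t)_+z\,d\mu.
$$
Expanding the integrand of $U$ around $\alpha=t$ gives
$$
U=qN-(n+2)tF-(n+1)F_2.\tag{7}
$$
For now, replace $\mu$ by any measure with a smooth nonnegative density, so that all these functions are smooth. We have $\nabla\alpha=z$, $|z|^2=1-\alpha^2$ and $\operatorname{div}z=-n\alpha$. Hence
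$$
\partial_sF=N,\qquad\nabla F=\partial_sX=G,\qquad\nabla F_2=2X,\qquad\operatorname{div}X=U.
$$
Put $p=(n+3)/2$ and $\beta=2(n+1)$. Commuting derivatives and taking the gradient of (7) yields
$$
\partial_sU=\operatorname{div}G,\qquad q\,\partial_sG=\nabla U+(2p-1)tG+\beta X.
$$
It follows that
$$
\begin{aligned}
\partial_s\bigl(U^2+q|G|^2-\beta|X|^2\bigr)&=2\operatorname{div}(UG)+4pt|G|^2,\\
q\,\partial_s(X\cdot G)&=\operatorname{div}(UX)-U^2+q|G|^2+(2p-1)t\,X\cdot G+\beta|X|^2.
\end{aligned}
$$
Define the energy density
$$
\mathsf e=U^2+q|G|^2-\beta|X|^2-2pt\,X\cdot G-p|X|^2/q.
$$
The two preceding identities and $q+t^2=1$ give
$$
\partial_s\mathsf e-\frac{2pt}q\,\mathsf e=\frac{2p(p+1)t}{q^2}|X|^2+2\operatorname{div}\Bigl(U\Bigl(G-\frac{pt}qX\Bigr)\Bigr),\tag{8}
$$
$$
\mathsf e+\frac pq|X|^2=2q|G|^2+t\,X\cdot G-\partial_s(q\,X\cdot G)+\operatorname{div}(UX).\tag{9}
$$

*Monotonicity.* For $0<s\le(1+\gamma)s_0$, set
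$$
E=\int\mathsf e\,\omega\,d\sigma,\qquad D=\|X\|^2/q,\qquad T=\|U\|^2+q\|G\|^2+D.
$$
Young's inequality gives $|E|\le CT$ and $T\le2E+CD$. Until $\varepsilon$ is fixed, constants do not depend on it.

Integrate (8) against $\omega$. We have $|\nabla\omega|\le\varepsilon s_0^{-1/2}\omega$ and $q\le4s_0$. After integration by parts, the divergence term has absolute value at most
$$
C\varepsilon(s_0q)^{-1/2}T\le C_1\varepsilon(s_0q)^{-1/2}E+C\varepsilon D/q.
$$
Let $\Lambda(s)=\exp\bigl(C_1\varepsilon\int_0^s(s_0q)^{-1/2}\bigr)\asymp1$ and $\mathcal E=\Lambda q^{-p}E$. Since $t\ge\gamma$, for small $\varepsilon$ we obtain
$$
\mathcal E'\ge\gamma\,q^{-p-1}D.
$$
A smooth density has $T=O(s^{n+2})$ as $s\to0$, so $\mathcal E(0+)=0$. Thus $\mathcal E$ is nonnegative and nondecreasing, and $\int_0^{s_0}q^{-p-1}D\,ds\lesssim\mathcal E(s_0)$. Using $\|U\|^2\le2E+CD$, we get
$$
\int_{h/2}^h\|U\|^2ds\lesssim h^{p+1}\mathcal E(s_0)\qquad(0<h\le s_0).\tag{10}
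$$

*Bounding the energy by the centroid error.* Integrate (9) against $\chi^4\omega$ over $\mathbb S\times I$. Since $q|(\chi^4)'|\lesssim\chi^3$, integration by parts gives
$$
\int_I\chi^4(E+pD)\le Cs_0Q+C\int_I\chi^3\|X\|\,\|G\|+C\varepsilon\int_I\chi^4T.
$$
Here $\chi^3\|X\|\|G\|\le\varepsilon\chi^4D+\varepsilon^{-1}\chi^2q\|G\|^2$. Also $T\lesssim E+pD$, because $E\ge0$. Fix $\varepsilon$ small enough to absorb the terms containing $D$ and $T$ on the right. Then $\int_I\chi^4T\lesssim s_0Q$, which gives the first bound in (6).

Monotonicity gives $s_0^{p+1}\mathcal E(s_0)\lesssim\int_I\chi^4E\lesssim s_0Q$. Hence (10) becomes
$$
\int_{h/2}^h\|U\|^2ds\lesssim h^{p+1}s_0^{-p}Q.\tag{11}
$$
Now approximate each atom of the pool by a smooth density on a shrinking cap. The functions $G$ and $U$ converge boundedly almost everywhere. So (11) and the first bound in (6) hold for the pool itself.

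*The contribution of single specialists.* Let $f=q^{-(n+2)/2}F\ge0$. By (7), $\partial_sf\ge q^{-(n+4)/2}U$. Take $h=2^{-j}s_0$ with $j\ge0$, integrate from $h$ to $s_0$, and apply Cauchy–Schwarz and (11) on each dyadic interval. Summing the geometric series yields
$$
\|f(\cdot,h)\|\le\|f(\cdot,s_0)\|+Ch^{-(n+1)/4}(s_0^{-p}Q)^{1/2}.\tag{12}
$$
Since $F(\cdot,s_0)\le2ks_0$ and $\int\omega\,d\sigma\lesssim s_0^{n/2}$, we have $\|f(\cdot,s_0)\|^2\lesssim k^2s_0^{-n/2}$.

On the other hand, $F^2\ge\sum_j(\langle a_j,u\rangle-t)_+^2$. At least $k$ specialists lie in $B(u_0,\sqrt{2s_0})$. On the cap of radius $\sqrt h$ around each of them, $\omega\gtrsim1$ and its summand at $s=h$ is at least $h^2/4$. Therefore $\|f(\cdot,h)\|^2\gtrsim kh^{-n/2}$.

Choose $h\asymp s_0k^{-2/n}$, with a constant small enough that $\|f(\cdot,h)\|\ge2\|f(\cdot,s_0)\|$. Then (12) gives $Q\gtrsim s_0^pk\sqrt h$, which is the second bound in (6). $\square$

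An average over radii could put most of its weight on a few budgets. The last auxiliary lemma controls this effect.

**Lemma A3 (From Radii to Budgets).** Let $J$ be a finite interval of integers. Suppose that $0\le Y_m\le C_0|J|$ and $|Y_{m+1}-Y_m|\le1$ on $J$. Let $\Omega$ be a real interval, and let $N:\Omega\to J$ and $V:\Omega\to[0,\infty)$ be measurable, with
$$
|x-x'|\le C_0\bigl(|N(x)-N(x')|+V(x)+V(x')\bigr)\qquad(x,x'\in\Omega).
$$
Then, with $0/0=0$ and a constant depending only on $C_0$,
$$
\int_\Omega\frac{Y_N^4}{Y_N^2+V^2}\,dx\lesssim\sum_{m\in J}Y_m^2.
$$

*Proof.* Put $\Omega_m=\{x:|N(x)-m|\le Y_m\}$. Fix $x$ with $y=Y_{N(x)}>0$. At least $\min(|J|,y/2)\gtrsim y$ indices $m\in J$ lie within $y/2$ of $N(x)$. Each satisfies $y/2\le Y_m\le3y/2$, so $x\in\Omega_m$. Hence
$$
\frac{y^4}{y^2+V(x)^2}\lesssim\sum_{m:\,Y_m>0}\mathbf 1_{\Omega_m}(x)\frac{Y_m^3}{Y_m^2+V(x)^2}.
$$
For $i\ge0$, the set $\{x\in\Omega_m:V(x)\le2^iY_m\}$ has diameter $O(2^iY_m)$. The $m$-th summand therefore has integral $O\bigl(\sum_{i\ge0}4^{-i}Y_m\cdot2^iY_m\bigr)=O(Y_m^2)$. $\square$

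We now prove Lemma 1.

*Truncating the pool.* Let $r=r_{3k/2}(u_0)$. There is nothing to prove if $r=0$ or $Mg(u_0)>kr^2$. Otherwise take $I$ from Lemma A1, and put $L=\log^2k$. Keep only the specialists in $B(u_0,(L-2)r)$.

For $s\in I$, the caps have radius less than $2r$. The truncated pool therefore has $N\le2k$ on $\mathbb S\times I$. Its functions $N,G,U$ agree with those of the full pool on $B'\times I$, where $B'=B(u_0,(L-4)r)$. Apply Lemma A2 to the truncated pool. We have
$$
|G|^2\lesssim k^2s_0,\qquad\int_{\mathbb S\setminus B'}\omega\,d\sigma\lesssim e^{-\varepsilon L/2}s_0^{n/2}.
$$
By (6), the region outside $B'$ contributes at most $Q/2$ to $Q$ once $k_0$ is large.

*Passing to budgets.* Fix $u\in B'$. As $s$ increases through $I$, the function $U$ jumps by $q\le4s_0$ for each specialist that enters the cap. Between jumps, its derivative is $-n\int_{\alpha>t}\alpha\,d\mu\le-n\gamma k$. Thus, for $s<s'$ in $I$,
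$$
n\gamma k(s'-s)\le4s_0\bigl(N(u,s')-N(u,s)\bigr)+|U(u,s)|+|U(u,s')|.
$$
Apply Lemma A3 with
$$
x=ks/s_0,\qquad V=|U|/s_0,\qquad Y_m=|G_m(u)|/(2r),\qquad J=\{m\in[k,2k]:r_m(u)\le2r\},
$$
where $G_m$ and $r_m$ refer to the full pool. Lemma A1 shows that $|J|\ge k/8$ and that $N$ takes values in $J$. Since $|z|\le|a-u|$, the increments of $Y$ are at most $1$, and $Y_m\le2k$. As $s_0\asymp r^2$, the conclusion reads
$$
\int_I\frac{|G|^4}{s_0|G|^2+U^2}\,ds\lesssim g(u).
$$

*Combining the estimates.* Cauchy–Schwarz on $B'\times I$ and the first bound in (6) give
$$
\frac Q2\lesssim\Bigl(\int g\,\omega\,d\sigma\Bigr)^{1/2}\Bigl(\int_I\chi^4\bigl(s_0\|G\|^2+\|U\|^2\bigr)ds\Bigr)^{1/2}\lesssim\Bigl(s_0Q\int g\,\omega\,d\sigma\Bigr)^{1/2}.
$$
The level sets of $\omega$ are caps centered at $u_0$, so $\int g\,\omega\,d\sigma\lesssim s_0^{n/2}Mg(u_0)$. The second bound in (6) now yields $Mg(u_0)\gtrsim s_0k^{1-1/n}\asymp r^2k^{1-1/n}$. $\square$

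### A.3 Proof of Theorem 1

*Lower bound.* Suppose first that $k$ satisfies the conditions of Lemma 1. That lemma, (3) and the Hardy–Littlewood inequality give
$$
\int g\,d\sigma\gtrsim k^{1-1/n}(k/K)^{2/n}.\tag{13}
$$
For arbitrary $k\le K/4$, repeat each specialist $\ell=16k_0$ times. Almost everywhere, the new pool has
$$
G'_{\ell m+i}=(\ell-i)G_m+iG_{m+1}\qquad(0\le i\le\ell).
$$
Its function $g'$ at budget $\ell k$ is therefore $O(g)$, so (13) holds for every $k\le K/4$. By (1), dividing (13) by $k^2$ gives the lower bound.

*Variance of the stratified pool.* Fix $u$ and $m\le K/2$. Let $\eta\asymp K^{-1/n}$ bound the cell diameters. Choose $r$ with $v(r)=m/K$, so that $r\asymp(m/K)^{1/n}\gtrsim\eta$. Let $N^\circ$ and $G^\circ$ be the number of specialists in $B(u,r)$ and the sum of their tangential components. Their expectations are $m$ and $0$.

Only $O(Kr^{n-1}\eta)=O(m^{1-1/n})$ cells meet both the cap and its complement, and at most $m$ cells lie inside it. Independence gives
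$$
\mathbb E(N^\circ-m)^2\lesssim m^{1-1/n},\qquad\mathbb E|G^\circ|^2\lesssim r^2m^{1-1/n}+m\eta^2\lesssim r^2m^{1-1/n}.
$$
At least $m$ cells meet the cap, so $r_m(u)\le r+\eta$. The set $S_m(u)$ and the set of specialists in the cap are nested. Hence $|G_m-G^\circ|\le(r+\eta)|N^\circ-m|$, and
$$
\mathbb E|G_m|^2\lesssim r^2m^{1-1/n}.
$$

*From variance to regret.* Let $H_m=\sum_{j\in S_m(u)}\langle a_j,u\rangle$. Give each specialist a weight equal to the fraction of its cell lying in $B(u,r)$. These weights are in $[0,1]$ and sum to $m$, so the weighted sum of alignments is at most $H_m$. Therefore
$$
\frac{H_m}m\ge\frac1{v(r)}\int_{B(u,r)}\langle a,u\rangle\,d\sigma(a)-\eta\ge c-\eta,
$$
because the cap is no larger than a hemisphere. For large $K$, it follows that $1-\cos\theta\le\tan^2\theta\lesssim|G_m|^2/m^2$. Integrating over $u$ gives $\mathbb E_AR_m(A)\lesssim K^{-2/n}m^{-1+1/n}$. Bounded $K$ is covered by enlarging the constant. Averaging over $m\in[k,2k]$ and choosing a realization of the pool completes the proof. $\square$

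The bound $r_m\le r+\eta$, together with (3) at rank $\lceil m/2\rceil$, also shows that the best mean individual regret at budget $m$ has order $(m/K)^{2/n}$, as stated in Section 1.

### A.4 Proof of Theorem 2

*Only $O(k)$ specialists matter locally.* In this subsection, put
$$
g(u)=1-\cos\theta(S_k(u),u),\qquad\rho=\Bigl(\frac1k\sum_{i\le k}r_i^2\Bigr)^{1/2},\qquad r=\rho(u_0).
$$
We prove that, for every $u_0$,
$$
Mg(u_0)\gtrsim r^2k^{-2-2/n}.\tag{14}
$$
We may assume that $r>0$ and that $Mg(u_0)\le cr^2$ for a small constant $c$. By (1) and (2), the 1-Lipschitz function $\sqrt{\rho^2+r^2}$ has squared gradient at most $2g/r^2$. Thus (4) gives $r/2\le\rho\le2r$ on $B=B(u_0,20r)$. Since $r_k\ge\rho$, each cap of radius $r/2$ centered in $B$ holds fewer than $k$ specialists. Hence $B$ holds $O(k)$ specialists.

For $u\in B(u_0,r)$, all selected specialists lie in $B$. This is clear if $20r>2$. Otherwise take $u_1$ with $|u_1-u_0|=10r$. By Markov's inequality, each of the disjoint caps $B(u_0,3r)$ and $B(u_1,3r)$ holds more than $k/2$ specialists. So $r_k(u_0)\le13r$ and $r_k(u)\le14r$, as required.

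*Counting fused detectors.* Consider the convex hull of all sums of $k$ of these $O(k)$ specialists. For almost every $u\in B(u_0,r)$, the selected sum is one of its vertices. A sufficiently small perturbation makes the specialists distinct without decreasing the number of vertices. Each vertex is then the sum of a subset cut off by a half-space, and there are $O(k^{n+1})$ such subsets (Cover, 1965).

Caps of radius $crk^{-(n+1)/n}$ around the directions of the nonzero vertices cover at most half of $B(u_0,r)$. On the rest, $g\gtrsim r^2k^{-2-2/n}$ almost everywhere. This proves (14). Since $\rho\ge r_{\lceil k/2\rceil}/\sqrt2$, (3) and the Hardy–Littlewood inequality give
$$
R_k(A)\gtrsim(k/K)^{2/n}k^{-2-2/n}=K^{-2/n}k^{-2}.
$$

*Lower bound for set selection.* There are at most $\binom Kk$ fused directions. Caps of radius $c\binom Kk^{-1/n}$ around them cover at most half of the sphere. Hence $R_k^{\rm set}(A)\gtrsim\binom Kk^{-2/n}\ge(k/(eK))^{2k/n}$.

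*Upper bound for set selection.* Use the residual pool, and let $u$ be a positive multiple of $b+w$ as in Section 4.2. On $|y|\le1/4$, the function $\phi(y)=1-\sqrt{1-|y|^2}$ is 1-Lipschitz and at most $|y|$. Choose one specialist from each stage, with parameters $y_1,\dots,y_k$. Their sum is $h(b+w)+d_k$, where
$$
h=\sum_i\varsigma_i\bigl(1-\phi(y_i)\bigr)\ge\tfrac12,\qquad d_0=-w\sum_i\varsigma_i,\qquad d_i=d_{i-1}+y_i+\varsigma_i\phi(y_i)w.
$$
We maintain $|d_i|\le\delta^i/5$, which holds for $i=0$. At stage $i$, the map $y\mapsto-d_{i-1}-\varsigma_i\phi(y)w$ is a contraction of the ball of radius $\delta^{i-1}/4$ in $b^\perp$ into itself. Let $y_i$ be a net point nearest to its fixed point. Then $|d_i|\le1.1\,\delta^i/8\le\delta^i/5$.

Consequently, $1-\cos\theta\le\delta^{2k}$ on every task. Take $\delta=(C'k/K)^{1/n}$ with $C'$ large enough that the pool has at most $K$ members, and pad it arbitrarily. If this value exceeds $1/2$, the stated bound is trivial for large $C$. $\square$

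### A.5 Proof of Proposition 1

For $x\in\mathbb R^n$, let $\Gamma_k(x)$ be the sum of $p-x$ over the $k$ points $p\in\mathbb Z^n$ nearest to $x$. In this subsection, norms are taken in $L^2(\mathbb R^n/\mathbb Z^n)$.

*Transferring a lattice to the sphere.* Fix $k$ and a small $\eta>0$. Take a fine geodesic triangulation of $\mathbb S$. Write its cells as $\varphi_i(O_i)$, where $O_i$ is a Euclidean simplex and the differential of the smooth chart $\varphi_i$ has singular values in $[1-\eta,1+\eta]$. Use the pool $\bigcup_i\varphi_i(O_i\cap h\mathbb Z^n)$, with $h\asymp K^{-1/n}$ chosen so that it has at most $K$ members. Pad it with copies of one member.

As $K\to\infty$, we have $r_k=O_{k,\eta}(h)$ everywhere, so $H_k/k\to1$ uniformly. Queries within $O_{k,\eta}(h)$ of a cell boundary or of the repeated member contribute $o(h^2)$ to $\int|G_k|^2d\sigma$. Every other query $u=\varphi_i(hx)$ has $|G_k(u)|=O_k(h)$. Unless the $k$-th and $(k+1)$-th lattice distances from $x$ differ by $O_k(\eta)$, its selected set is the image of the $k$ nearest lattice points, and
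$$
|G_k(u)|\le(1+\eta)h|\Gamma_k(x)|+O_{k,\eta}(h^2).
$$
The exceptional $x$ form a periodic set whose density tends to zero with $\eta$. Letting $K\to\infty$ and then $\eta\to0$ gives
$$
\limsup_{K\to\infty}K^{2/n}\inf_AR_k(A)\lesssim k^{-2}\|\Gamma_k\|^2.\tag{15}
$$

*Special radii.* Let $\varrho_\kappa$ be the radius of a Euclidean ball of volume $\kappa$, and put
$$
D_\kappa(x)=\#\{p:|p-x|<\varrho_\kappa\}-\kappa,\qquad W_\kappa(x)=\varrho_\kappa^{-1}\sum_{|p-x|<\varrho_\kappa}(p-x).
$$
Both functions have mean zero. At $\xi\in\mathbb Z^n\setminus\{0\}$, their Fourier coefficients satisfy
$$
\widehat D_\kappa(\xi)=\Bigl(\frac{\varrho_\kappa}{|\xi|}\Bigr)^{n/2}J_{n/2}(2\pi\varrho_\kappa|\xi|),\qquad|\widehat W_\kappa(\xi)|=\Bigl(\frac{\varrho_\kappa}{|\xi|}\Bigr)^{n/2}\bigl|J_{n/2+1}(2\pi\varrho_\kappa|\xi|)\bigr|.
$$
The Bessel functions obey $J_l(z)=\sqrt{2/(\pi z)}\,\bigl(\cos(z-l\pi/2-\pi/4)+O(1/z)\bigr)$. For $l=n/2+1$ and $n\equiv3\pmod4$, the cosine equals $\pm\sin z$.

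By Dirichlet's simultaneous approximation theorem, there is a sequence $\varrho\to\infty$ along which $e^{2\pi i\varrho|\xi|}\to1$ for every $\xi$. Let $\kappa_0$ be an integer nearest to the volume of the ball of radius $\varrho$, and let $\ell=\max_x|D_{\kappa_0}(x)|$. The classical lattice-point estimate, which is uniform in the center, gives $\ell=O(\varrho^{n(n-1)/(n+1)})=o(\varrho^{n-1})$ (Hlawka, 1950).

Hence $\varrho_\kappa=\varrho+o(1)$ uniformly over integers $\kappa$ with $|\kappa-\kappa_0|\le2\ell$. Since $\sum_{\xi\ne0}|\xi|^{-n-1}<\infty$, Parseval's identity and dominated convergence give, uniformly over these $\kappa$,
$$
\|W_\kappa\|^2+\|D_\kappa-D_{\kappa_0}\|^2=o(\varrho^{n-1}).\tag{16}
$$

*Special budgets.* We have $\varrho_\kappa W_\kappa(x)=\Gamma_{\kappa+D_\kappa(x)}(x)$. Changing the rank by one in the relevant range changes $\Gamma$ by at most $2\varrho$. Therefore
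$$
|\Gamma_{\kappa+D_{\kappa_0}(x)}(x)|\le2\varrho\bigl(|W_\kappa(x)|+|D_\kappa(x)-D_{\kappa_0}(x)|\bigr).
$$
For each $x$, the $4\ell+1$ indices on the left include all $2\ell+1$ integers $k$ with $|k-\kappa_0|\le\ell$. Square, sum over $\kappa$, integrate and apply (16). One of these integers satisfies $\|\Gamma_k\|^2=o(\varrho^{n+1})=o(k^{1+1/n})$. Substituting into (15) proves the proposition. $\square$

### A.6 Scope of the Results

The results concern exact Top-$k$ competence selection with equal-weight fusion in the model of Section 3. They do not cover target-dependent fusion weights, the nonlinear specialists of TS-Router, or the temporal tolerance in VUS-PR. The constants depend on the dimension, so the rates make no numerical prediction for the eleven-member pool of Lan et al. The residual pool includes specialists that are individually worse than chance, and its rate assumes exact knowledge of $u$. At a single budget $k\le K/2$, we determine the optimal regret only between orders $K^{-2/n}k^{-2}$ and $K^{-2/n}k^{-1+1/n}$.
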